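# A Direct Proof that Distribution Kernels Represent Generalized Multiple-Instance Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of representing generalized multiple-instance (GMI) concepts with kernels on distributions. Doran, Latham, and Ray proved that the maximum mean discrepancy (MMD) kernel can uniformly approximate a separating function for every concept in their generative model. Their argument rests on a universal approximation theorem for the space of probability measures. We give a short proof that needs no such theorem. We write down a finite sum of Gaussians, one for each set of instance types that a bag might contain, and observe that on every bag the correct term outweighs all of the others. This sum belongs to the hypothesis space of the kernel. The proof covers every bandwidth and every bounded, continuous, characteristic instance kernel, and it also bounds the norm of the separator.

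## 1 Introduction

In many classification tasks, the label of an object depends on which kinds of parts it has. The multiple-instance (MI) setting models such an object as a "bag" of "instances," and calls the bag positive when it contains a positive instance [Dietterich *et al.*, 1997]. The generalized MI (GMI) setting allows several instance types, some required and some forbidden [Weidmann *et al.*, 2003; Scott *et al.*, 2005]. In the running example of Doran *et al.* [2016], a "sunny beach" requires `sand` and `water` and forbids `cloud`.

Which kernels can express such rules? Treating bags as distributions, Doran *et al.* [2016, Proposition 1] show that the MMD kernel can. They build a continuous separating function and then invoke the theorem that this kernel approximates *every* continuous function of a distribution [Christmann and Steinwart, 2010]. Most of the work lies in the cited theorem, which uses compactness of the space of distributions, a power-series feature space, and the Stone–Weierstrass theorem.

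In this paper, we show that this work can be avoided. A GMI label depends on finitely many yes-or-no questions, one per type, and an affine score of the bag's mean embedding answers each of them. A sum of some of these scores is largest when it includes exactly the positive ones. Exponentiating makes that choice dominate all others. The resulting exponentials are, up to a shared positive factor, multiples of Gaussians that the kernel already provides.

We first recall the generative model and then give the proof. Finally, we compare it with the routes available from prior work.

## 2 The GMI Generative Model

In this section, we state the model of Doran *et al.* [2016], which extends that of Doran and Ray [2014]. Let the instance space $\mathcal X$ be a separable metric space. A bag is an element of $\mathscr P(\mathcal X)$, the Borel probability measures on $\mathcal X$ with the weak topology. Bags are drawn from a distribution $D_{\mathcal B}$ and labeled by $F:\mathscr P(\mathcal X)\to\{-1,+1\}$. We write $D_{\mathcal X}\triangleq\int B\,\mathrm dD_{\mathcal B}(B)$ for the overall instance distribution and $Z\triangleq\operatorname{supp}D_{\mathcal X}$ for its support. Every $B\in\operatorname{supp}D_{\mathcal B}$ satisfies $B(Z)=1$.[^1]

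The instance types are disjoint closed sets $C_1,\dots,C_n\subseteq\mathcal X$, divided into attractive types $\mathcal A$ and repulsive types $\mathcal R$. The model requires the remainder $\mathcal O\triangleq Z\setminus\bigcup_iC_i$ to be closed as well. Each type has a threshold $\pi_i>0$, and $\Pi_A$ and $\Pi_R$ collect the thresholds of the two groups. A bag $B$ *hits* $C_i$ if $B(C_i)\ge\pi_i$ and *misses* it if $B(C_i)=0$.

**Definition 1** (GMI-GEN [Doran *et al.*, 2016])**.** *A pair $(D_{\mathcal B},F)$ belongs to* $\text{GMI-GEN}(\mathcal A,\mathcal R,\Pi_A,\Pi_R,\alpha,\rho)$ *when:*

1. *$Z$ is compact.*
2. *Every type is either hit or missed by each $B\in\operatorname{supp}D_{\mathcal B}$.*
3. *$F(B)=+1$ exactly when $\alpha$ or more attractive types are hit and $\rho$ or more repulsive types are missed.*

As in the original proof, a function $G$ *separates bags according to $F$* if $F(B)G(B)\ge1$ for all $B\in\operatorname{supp}D_{\mathcal B}$.

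[^1]: The original proof uses this fact implicitly. To check it, let $d(x)=\min\{1,\operatorname{dist}(x,Z)\}$. The function $B\mapsto\int d\,\mathrm dB$ is continuous and nonnegative, and its mean under $D_{\mathcal B}$ is $\int d\,\mathrm dD_{\mathcal X}=0$. It therefore vanishes on $\operatorname{supp}D_{\mathcal B}$, while $d>0$ outside $Z$.

## 3 Separating GMI-GEN Concepts with Kernels

We first construct a separator in the hypothesis space of the MMD kernel. We then describe what the construction takes from prior work and what it makes unnecessary.

### 3.1 An Explicit Separator for GMI Data

Let $k$ be a continuous instance kernel with $\kappa\triangleq\sup_xk(x,x)<\infty$ and reproducing kernel Hilbert space (RKHS) $\mathcal H$. The mean embedding $\mu(B)\triangleq\mathrm E_{x\sim B}[k(\cdot,x)]$ [Smola *et al.*, 2007] satisfies

$$\langle u,\mu(B)\rangle=\int u\,\mathrm dB\quad\text{for all }u\in\mathcal H,\qquad\|\mu(B)\|^2\le\kappa .$$

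We assume that $k$ is *characteristic*, meaning that $\mu$ is injective. For any fixed $\gamma>0$, the MMD kernel is

$$K(P,Q)\triangleq e^{-\gamma\|\mu(P)-\mu(Q)\|^2},$$

and we denote its RKHS by $\mathcal H_K$. The "universal MMD kernel" of Doran *et al.* [2016] is the case in which $\mathcal X$ is also compact.

We use two standard facts and include their proofs. The first concerns only functions of *instances*. If $k$ is universal on $Z$, as the usual radial basis function (RBF) kernel is, it holds by definition.

**Lemma 1.** *The functions $u+b$, with $u\in\mathcal H$ and $b\in\mathbb R$, are uniformly dense in $C(Z)$.*

*Proof.* By the Hahn–Banach and Riesz representation theorems [Folland, 1999], a subspace of $C(Z)$ that is not dense is annihilated by some nonzero finite signed Borel measure $\nu$ on $Z$. Here $\nu$ would annihilate constants, so it would be a multiple of $P-Q$ for distinct probability measures $P$ and $Q$. It would also annihilate $\mathcal H$, so $\mu(P)=\mu(Q)$, contradicting injectivity. □

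The second fact comes from completing the square.

**Lemma 2.** *For each $u\in\mathcal H$, the function $E_u(B)\triangleq e^{\langle u,\mu(B)\rangle-\gamma\|\mu(B)\|^2}$ belongs to $\mathcal H_K$ and has norm at most $e^{\|u\|^2/(4\gamma)}$.*

*Proof.* Let $\Phi$ be a feature map of the RBF kernel $e^{-\gamma\|v-v'\|^2}$ on $\mathcal H$, and let $c=u/(2\gamma)$. Then

$$e^{-\|u\|^2/(4\gamma)}E_u(B)=e^{-\gamma\|c-\mu(B)\|^2}=\langle\Phi(c),\Phi(\mu(B))\rangle .$$

Since $\Phi\circ\mu$ is a feature map of $K$, the map $w\mapsto\langle w,\Phi(\mu(\cdot))\rangle$ is an isometry from the closed span of the vectors $\Phi(\mu(B))$ onto $\mathcal H_K$. Projecting the unit vector $\Phi(c)$ onto this span leaves the displayed inner products unchanged and does not increase its norm. □

We can now prove the theorem of Doran *et al.* [2016].

**Proposition 1.** *For every $(D_{\mathcal B},F)$ in* $\text{GMI-GEN}(\mathcal A,\mathcal R,\Pi_A,\Pi_R,\alpha,\rho)$*, some $G\in\mathcal H_K$ separates bags according to $F$. In particular, the MMD kernel approximates a separating function to any accuracy, uniformly on all of $\mathscr P(\mathcal X)$.*

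*Proof.* The finitely many closed sets $C_i\cap Z$ and $\mathcal O$ partition $Z$, so each indicator $\mathbf 1_{C_i}$ is continuous on $Z$. By Lemma 1, choose $u_i+b_i$ within $1$ of $\frac4{\pi_i}\mathbf 1_{C_i}-2$ on $Z$, and define the score $\ell_i(B)\triangleq\langle u_i,\mu(B)\rangle+b_i$. For $B\in\operatorname{supp}D_{\mathcal B}$, this score is within $1$ of $\frac4{\pi_i}B(C_i)-2$. Hence

$$\ell_i(B)\ge1\ \text{ if $B$ hits $C_i$},\qquad\ell_i(B)\le-1\ \text{ if $B$ misses $C_i$}.\tag{1}$$

For $S\subseteq\{1,\dots,n\}$, let $\ell_S\triangleq\sum_{i\in S}\ell_i$. Let $y_S\in\{-1,+1\}$ be the label that Condition 3 assigns when the types in $S$ are hit and the rest are missed. With $t\triangleq(n+1)\ln2$, define

$$G(B)\triangleq2e^{\gamma(\kappa-\|\mu(B)\|^2)}\sum_{S\subseteq\{1,\dots,n\}}y_S\,e^{t\ell_S(B)}.\tag{2}$$

Together with the factor in front, the term indexed by $S$ is a constant multiple of $E_u$ for $u=t\sum_{i\in S}u_i$. Thus $G\in\mathcal H_K$ by Lemma 2.

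Now fix $B\in\operatorname{supp}D_{\mathcal B}$, and let $T$ index the types that it hits. It misses the others, so $F(B)=y_T$. By Equation 1, $\ell_T(B)\ge0$. Every $S\ne T$ omits a score that is at least $1$ or includes one that is at most $-1$, so $\ell_S(B)\le\ell_T(B)-1$. There are fewer than $2^n$ such sets, which gives

$$F(B)\sum_Sy_S\,e^{t\ell_S(B)}\ \ge\ e^{t\ell_T(B)}\left(1-2^ne^{-t}\right)\ \ge\ \tfrac12 .$$

The factor in front of the sum in Equation 2 is at least $2$. Therefore $F(B)G(B)\ge1$. □

For the "sunny beach" concept, Equation 2 has eight terms, and only the term for {`sand`, `water`} is positive. That term dominates on a sunny beach. On a cloudy beach, the negative term for {`sand`, `water`, `cloud`} dominates instead.

Because the separator is explicit, we can also bound its norm, which an appeal to universality does not do.

**Corollary 1.** *If the scores in the proof above satisfy $\|u_i\|\le L$ and $|b_i|\le L$ for all $i$, then*

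$$\|G\|_{\mathcal H_K}\le2^{n+1}\exp\left(\gamma\kappa+ntL+\frac{(ntL)^2}{4\gamma}\right).$$

*Proof.* Each of the $2^n$ terms of $G$ has the form $\pm2e^{\gamma\kappa+b}E_u$ with $|b|\le ntL$ and $\|u\|\le ntL$. Apply Lemma 2 and the triangle inequality. □

We do not claim that this bound is sharp. Note that the scores do not depend on $\alpha$, $\rho$, or which types are attractive. These choices affect only the signs $y_S$, so the same $2^n$ Gaussians handle every Boolean rule over the types. As in the original theorem, we take each bag to be a known distribution and do not analyze finite samples.

### 3.2 Relationship of Prior Work to the Construction

Every earlier route to Proposition 1 that we know of passes through universality over bags. We discuss these routes first, and then the sources of the ideas used above.

**The Original Proof.** Doran *et al.* [2016] extend the type indicators by Urysohn's lemma, clip their expectations, and combine the results with a minimum. They then bring this function into the RKHS approximately, using the theorem of Christmann and Steinwart [2010]. That theorem states that if a compact metric space is mapped continuously and injectively into a separable Hilbert space, then the induced Gaussian kernel is universal. Its proof applies Stone–Weierstrass to a Taylor feature expansion. Applying it to bags also requires that $\mathscr P(\mathcal X)$ be weakly compact and that $\mu$ be continuous on it. None of these steps occurs in our proof.

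**Other Proofs of Universality.** Guella [2022] and Seto [2022] give further proofs that Gaussian kernels are universal, both based on Stone–Weierstrass. Ziegel *et al.* [2022] give a short proof of the dual property, integral strict positive definiteness, from a uniqueness theorem for moment generating functions on a Hilbert space. One can also streamline the original argument by noting that $F$ is continuous on $\operatorname{supp}D_{\mathcal B}$ and applying Stone–Weierstrass directly to the functions $e^{\langle u,\mu(B)\rangle}$.

Each of these routes still needs a compact set of bags and a density or duality theorem for functions on that set. Our proof replaces both with a comparison of $2^n$ numbers. Its only approximation is of $n$ two-valued functions of instances, each to a fixed accuracy. For a universal instance kernel, even the duality argument in Lemma 1 is unnecessary. The saving is possible because a GMI concept is much more structured than an arbitrary continuous function; we do not reprove universality.

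**Set Kernels.** The idea of detecting one instance type with a linear function of summed or averaged features is due to Gärtner *et al.* [2002]. Its distributional form is Corollary 1 of Doran *et al.* [2016], which they derive from their main proof. Equation 1 is the same idea, proved directly. Our argument reverses their order by obtaining the GMI result from $n$ standard MI separators.

**Kernel Facts.** Neither lemma is new. Lemma 1 is a case of the duality between characteristic kernels and dense function classes [Fukumizu *et al.*, 2009; Simon-Gabriel and Schölkopf, 2018]. Lemma 2 combines the restriction theorem of Aronszajn [1950] with the usual factorization of the Gaussian, which also appears in the universality proofs above.

**Dominant Exponentials.** It is classical that the largest term controls a sum of exponentials. Calafiore *et al.* [2019] use this principle to approximate continuous functions by differences of log-sum-exp functions, and the sign of $G$ is the sign of such a difference whenever both labels occur. Our contribution is to apply the principle to subset sums of type scores, which turns a GMI rule directly into an element of $\mathcal H_K$.

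**Margin Constructions.** Klivans *et al.* [2002] represent Boolean combinations of halfspaces by polynomial threshold functions built with approximation theory. Klivans and Servedio [2008] combine such representations with margins and kernels. Equation 2 plays a similar role for the Gaussian kernel. Fiedler [2026] bounds the hinge-loss approximation error of Gaussian kernels on distributions under a geometric margin condition, using Gaussian measures on a Hilbert space. Our proof does not rely on these results.

## 4 Conclusion

We have given a direct proof that the MMD kernel represents every GMI-GEN concept. The separator is a signed sum of Gaussians indexed by sets of types, and it works because the term for the types that a bag hits outweighs the rest. The argument recovers the full theorem of Doran *et al.* [2016] without any approximation theorem on the space of bags, and it bounds the norm of the separator in terms of the scores for the individual types.

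## References

[Aronszajn, 1950] N. Aronszajn. Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 68(3):337–404, 1950.

[Calafiore *et al.*, 2019] G. Calafiore, S. Gaubert, and C. Possieri. A universal approximation result for difference of log-sum-exp neural networks. arXiv:1905.08503, 2019.

[Christmann and Steinwart, 2010] A. Christmann and I. Steinwart. Universal kernels on non-standard input spaces. In *Advances in Neural Information Processing Systems*, pages 406–414, 2010.

[Dietterich *et al.*, 1997] T. Dietterich, R. Lathrop, and T. Lozano-Pérez. Solving the multiple instance problem with axis-parallel rectangles. *Artificial Intelligence*, 89(1–2):31–71, 1997.

[Doran and Ray, 2014] G. Doran and S. Ray. Learning instance concepts from multiple-instance data with bags as distributions. In *Proceedings of the AAAI Conference on Artificial Intelligence*, pages 1802–1808, 2014.

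[Doran *et al.*, 2016] G. Doran, A. Latham, and S. Ray. A unifying framework for learning bag labels from generalized multiple-instance data. In *Proceedings of the International Joint Conference on Artificial Intelligence*, 2016.

[Fiedler, 2026] C. Fiedler. Statistical learning theory for distributional classification. arXiv:2601.14818, 2026.

[Folland, 1999] G. Folland. *Real Analysis: Modern Techniques and Their Applications*. Wiley, 1999.

[Fukumizu *et al.*, 2009] K. Fukumizu, F. Bach, and M. Jordan. Kernel dimension reduction in regression. *Annals of Statistics*, 37(4):1871–1905, 2009.

[Gärtner *et al.*, 2002] T. Gärtner, P. Flach, A. Kowalczyk, and A. Smola. Multi-instance kernels. In *Proceedings of the International Conference on Machine Learning*, pages 179–186, 2002.

[Guella, 2022] J. Guella. On Gaussian kernels on Hilbert spaces and kernels on hyperbolic spaces. *Journal of Approximation Theory*, 279:105765, 2022.

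[Klivans and Servedio, 2008] A. Klivans and R. Servedio. Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, 74, 2008.

[Klivans *et al.*, 2002] A. Klivans, R. O'Donnell, and R. Servedio. Learning intersections and thresholds of halfspaces. In *Proceedings of the IEEE Symposium on Foundations of Computer Science*, 2002.

[Scott *et al.*, 2005] S. Scott, J. Zhang, and J. Brown. On generalized multiple-instance learning. *International Journal of Computational Intelligence and Applications*, 5(1):21–35, 2005.

[Seto, 2022] M. Seto. A Fock space approach to the theory of strictly positive kernels. arXiv:2208.02980, 2022.

[Simon-Gabriel and Schölkopf, 2018] C.-J. Simon-Gabriel and B. Schölkopf. Kernel distribution embeddings: Universal kernels, characteristic kernels and kernel metrics on distributions. *Journal of Machine Learning Research*, 19, 2018.

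[Smola *et al.*, 2007] A. Smola, A. Gretton, L. Song, and B. Schölkopf. A Hilbert space embedding for distributions. In *Algorithmic Learning Theory*, pages 13–31, 2007.

[Weidmann *et al.*, 2003] N. Weidmann, E. Frank, and B. Pfahringer. A two-level learning method for generalized multi-instance problems. In *Machine Learning: ECML 2003*, pages 468–479, 2003.

[Ziegel *et al.*, 2022] J. Ziegel, D. Ginsbourger, and L. Dümbgen. Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. arXiv:2206.07588, 2022.
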